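# TWO CLUSTERS IN THE CORE: AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A clustering into two clusters is in the core if no group of at least half the agents can make all its members better off by forming its own cluster. A recent paper on proportional hierarchical clustering shows that such a clustering always exists under the maximum loss, and deduces that the local core is never empty. Its proof rounds a fractional clustering obtained from Scarf's theorem on balanced games. We prove the same theorem by a single induction on the edges of a graph, using only counting and no outside result. The induction also gives a polynomial-time algorithm, which answers a question left open in that paper.

## 1 INTRODUCTION

When the points to be clustered stand for people, it is natural to ask that no large group prefers to leave and form a cluster of its own. For $n$ agents and $k$ clusters, proportional fairness gives this right to every group of at least $n/k$ agents (Chen et al., 2019). A clustering that no such group wants to leave is in the *core*. Caragiannis et al. (2024) introduced this notion for non-centroid clustering. They asked whether the core is always nonempty under the *maximum loss*, where each agent judges a cluster by its farthest member.

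Anonymous (2026, Theorem 3) answers this question positively for $k=2$. The theorem is the basis of that paper's main existence result for hierarchies: splitting clusters recursively gives a hierarchical clustering in the *local core*. Its proof has three parts. It encodes fractional clusterings as a cooperative game with non-transferable utility, applies the theorem of Scarf (1967) that balanced games have a nonempty core, and rounds the outcome by showing that a conflict graph is bipartite. Existence thus rests on Scarf's theorem, whose proofs use pivoting or fixed-point arguments. We know of no other proof.

**Our contributions.** We prove the theorem in full, for every pseudo-metric and every $n\ge 2$, without games, fractional clusterings, rounding, or fixed points (Section 3). The proof discards the shortest distances one at a time, until some set of agents is about to have no more neighbors than members. It then separates this set from its neighbors, merges the neighbors into one agent, and continues.

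As a by-product, a 2-clustering in the core and a hierarchy in the local core can be computed in polynomial time (Section 4). Anonymous (2026, Remark 1) leaves this open and obtains a factor-2 approximation in polynomial time. The existence proof does not depend on Section 4.

**Related work.** Caragiannis et al. (2024) compute a 2-approximation of the core for every $k$. For each $k\geq 3$ the exact core can be empty (Bredereck et al., 2025; see also Anonymous, 2026, Theorem 5). Cookson et al. (2026) use Scarf's theorem to obtain approximate core guarantees in centroid clustering.

Our graph operations come from work on vertex cover. The hypothesis of our induction, that every nonempty independent set has more neighbors than elements, is the condition describing the 2-bicritical graphs of Pulleyblank (1979). We borrow the word *crown* from Chor et al. (2004), but omit the matching that their definition requires. Deleting an independent set that has one more neighbor than elements, and merging those neighbors, is the known *folding* rule (Chen et al., 2010; Lokshtanov et al., 2014). We combine a variant of folding with the deletion of shortest edges in order to build a clustering, and we prove every property of it that we need.

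## 2 MODEL AND NOTATION

We follow the model of Anonymous (2026). There is a set $\mathcal N$ of $n\ge2$ agents with a pseudo-metric $d$. A *2-clustering* $\mathcal C$ partitions $\mathcal N$ into two nonempty clusters, and $\mathcal C(x)$ is the cluster of agent $x$. The *maximum loss* of $x$ in a set $S\ni x$ is
$$\operatorname{loss}_x(S)=\max_{y\in S}d(x,y).$$

**Definition 1** (core). *A coalition $S\subseteq\mathcal N$ blocks $\mathcal C$ if $\operatorname{loss}_x(S)<\operatorname{loss}_x(\mathcal C(x))$ for all $x\in S$. A 2-clustering is in the core if no coalition of at least $n/2$ agents blocks it.*

A *hierarchical clustering* starts from the single cluster $\mathcal N$ and splits one cluster in two at a time, until only singletons remain.

**Definition 2** (local core). *A hierarchical clustering is in the local core if, whenever it splits a cluster $C$, the two parts form a 2-clustering in the core of the instance restricted to $C$.*

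**Graphs.** Our graphs are finite and undirected, and have at least one vertex. Loops and parallel edges are allowed, and every edge has a real *length*. A vertex set *spans* an edge if it contains both ends. It is *independent* if it spans no edge, and in particular no loop. It is *large* if it contains at least half of the vertices. A *crown* is a nonempty independent set $I$ with at most $|I|$ neighbors.

A *coloring* gives each vertex one of two colors. An edge is *monochromatic* if its ends have the same color. An edge $f$ is *safe* if it has an end $x$ such that no monochromatic edge at $x$ is longer than $f$. When colors are clusters and lengths are distances, this agent $x$ gains nothing from a coalition that spans $f$.

## 3 CLUSTERINGS IN THE CORE

**Theorem 1** (Anonymous, 2026, Theorem 3). *Under the maximum loss, every instance has a 2-clustering in the core.*

We need a coloring of the complete graph on $\mathcal N$ in which every large set spans a safe edge. To allow induction, we find such a coloring for every graph without a crown.

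**Lemma 1.** *Every graph $G$ without a crown has a coloring in which each large set spans a safe edge.*

*Proof.* We use induction on the number of edges. Since no single vertex is a crown, $G$ has an edge. Let $e$ be a shortest one. If $G-e$ has no crown, color it by induction. Safe edges stay safe when $e$ is put back, so we are done.

*Choosing a crown.* Otherwise, let $I$ be inclusion-maximal among the crowns of $G-e$ that do not span $e$ (Case A) or, if there are none, among all crowns of $G-e$ (Case B). Let $Y$ be the set of neighbors of $I$ in $G-e$, so that $|Y|\le|I|$. Let $R$ be the set of vertices outside $I\cup Y$.

In Case A, the set $I$ is independent in $G$ but is not a crown of $G$. Hence $|Y|=|I|$, and $e$ joins $I$ to a vertex $v\in R$. In Case B, let $v$ be any vertex of $R$, if there is one. Put $Z=Y\cup\{v\}$, or $Z=Y$ if $R$ is empty. Then all edges leaving $I$ end in $Z$, and

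$$\text{each nonempty }X\subseteq I\text{ that is independent in }G\text{ has more than }|X|\text{ neighbors in }Z.\tag{1}$$

In Case A, this holds because $X$ is not a crown of $G$. In Case B, it holds because $X$ does not span $e$ and so is not a crown of $G-e$.

We will give $I$ one color and $Z$ the other. Then $e$ is the only edge with an end in $I$ that can be monochromatic, so all edges with an end in $I$ are safe. It therefore suffices to consider large sets $S$ that span no edge with an end in $I$. If such a set meets $I$, then by (1) it misses more than $|S\cap I|$ vertices of $Z$. Thus every such $S$ satisfies

$$S\cap(I\cup Z)=Z\qquad\text{or}\qquad|S\cap(I\cup Z)|<|Z|.\tag{2}$$

If $R$ is empty, then $|S|\ge(|I|+|Z|)/2\ge|Z|$, so (2) gives $S=Z$ and hence $|Z|=|I|$. As $Z$ is not a crown of $G$, it spans an edge, and a longest such edge is safe. So assume that $R$ is nonempty.

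*Folding.* Obtain a graph $G'$ on $R$ by deleting $I$ from $G$ and merging $Z$ into the single vertex $v$. All edges of $G-I$ are kept with their lengths, and those inside $Z$ become loops. The edge $e$ is deleted, so $G'$ has fewer edges than $G$.

Suppose that $G'$ has a crown $J$. Then $I\cup J$ is independent in $G-e$, and each of its neighbors there lies in $Y$ or is a neighbor of $J$ in $G'$. So $I\cup J$ is a crown of $G-e$. In Case A, it does not span $e$. Indeed, if $v\in J$, then $Y\cup J$ is independent in $G$ and has at most $|I|+|J|=|Y\cup J|$ neighbors, making it a crown of $G$. In both cases, $I\cup J$ contradicts the maximality of $I$. Hence $G'$ has no crown.

*Coloring.* Color $G'$ by induction. Give all of $Z$ the color of $v$, and give $I$ the other color. A monochromatic edge at a vertex $x\notin I$ has no end in $I$, so it is also a monochromatic edge of $G'$ at the image of $x$. Therefore safe edges of $G'$ are safe in $G$.

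Let $S'=S\setminus Y$ in the first alternative of (2), and $S'=S\setminus(I\cup Z)$ in the second. Either way $S'\subseteq R$, and since $|Z|-1=|Y|\le|I|$,
$$|S'|\;\ge\;|S|-|Y|\;\ge\;\frac{|I|+|Y|+|R|}{2}-|Y|\;\ge\;\frac{|R|}{2}.$$
So $S'$ spans a safe edge of $G'$. Since $S'$ contains $v$ only if $S$ contains all of $Z$, the set $S$ spans this edge in $G$. $\square$

*Proof of Theorem 1.* Join every two agents $x,y$ by an edge of length $d(x,y)$, and put a loop of length $0$ at every agent. No nonempty set is independent, so Lemma 1 applies. Let $\mathcal C$ consist of the two color classes. If only one color is used, let $\mathcal C$ be any 2-clustering. In either case, agents in the same cluster have the same color.

Every coalition $S$ with $|S|\ge n/2$ spans a safe edge. Naming its ends $x$ and $y$ in the appropriate order gives
$$\operatorname{loss}_x(\mathcal C(x))\le d(x,y)\le\operatorname{loss}_x(S),$$
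so $S$ does not block $\mathcal C$. $\square$

As in Anonymous (2026, Corollary 4), we can apply Theorem 1 to $\mathcal N$ and then to each resulting cluster with at least two agents. Every split then satisfies Definition 2.

**Corollary 2.** *Under the maximum loss, every instance has a hierarchical clustering in the local core.*

**Remark 1.** The proof uses the symmetry of $d$, but not the triangle inequality. Ties and zero distances need no special treatment.

For an example, place five agents on a line at $0,1,3,7,15$. The loops and the edges $\{0,1\}$ and $\{1,3\}$ can be deleted without creating a crown. For the next edge $e=\{0,3\}$, Case A applies with $I=\{0,1\}$, $Y=\{7,15\}$, and $v=3$. Folding leaves a single vertex, and the resulting clusters are $\{0,1\}$ and $\{3,7,15\}$.

## 4 COMPUTING CLUSTERINGS IN THE CORE

To run the induction as an algorithm, we only have to find crowns. This is a standard application of bipartite matching (see, e.g., Chlebík & Chlebíková, 2008). We use the following classical fact: given a bipartite graph and one of its sides, one can find in polynomial time a subset $X$ of that side with fewer than $|X|$ neighbors, or determine that there is none (Hall, 1935; Hopcroft & Karp, 1973).

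**Theorem 3.** *Under the maximum loss, a 2-clustering in the core and a hierarchical clustering in the local core can be computed in polynomial time.*

*Proof.* We first show how to find a crown of a graph $H$ inside a given vertex set $W$, if there is one. Let $H'$ range over $H$ and the graphs obtained from $H$ by deleting one vertex. Write $\Gamma(X)$ for the set of vertices adjacent in $H'$ to some vertex of $X$, where a vertex with a loop is adjacent to itself. Using the fact above, search for a set $X\subseteq W\cap V(H')$ with $|\Gamma(X)|<|X|$.

If $H$ has a crown inside $W$, one of these searches succeeds: delete a neighbor of the crown, or nothing if it has no neighbors. Conversely, suppose a search returns $X$. Then $X\setminus\Gamma(X)$ is independent, and its neighbors in $H'$ lie in the strictly smaller set $\Gamma(X)\setminus X$. It is therefore nonempty. It has at most one further neighbor in $H$, so it is a crown of $H$.

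Now follow the proof of Lemma 1. A set fails to span $e$ exactly when it omits an end of $e$. So at most three crown searches in $G-e$ either show that $G-e$ has no crown, or determine the case and give a crown $I$ of the required kind, not necessarily maximal.

Maximality was used only to exclude a crown $J$ of $G'$, and the proof shows that for any such $J$, the set $I\cup J$ is a larger crown of the required kind. So, as long as $R$ is nonempty and $G'$ has a crown $J$, we replace $I$ by $I\cup J$ and recompute $Y$, $R$, $v$, and $G'$. This happens at most $n$ times.

Each step of the induction thus takes polynomial time and makes at most one recursive call, on a graph with fewer edges. There are $n(n+1)/2$ edges at the start, so a 2-clustering in the core is found in polynomial time. A hierarchy requires $n-1$ such splits. $\square$

## 5 CONCLUSION

Under the maximum loss, the nonemptiness of the core for two clusters, and with it that of the local core, follows from deleting shortest edges and folding crowns. The same argument finds the clusterings efficiently.

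The proof is specific to two clusters. A fold removes at least $2|Y|$ vertices from the graph and at most $|Y|$ from any coalition that might block, which preserves the threshold of one half. For $k\ge3$ the exact core can be empty, and it would be interesting to know whether a related reduction, combined with the triangle inequality, gives an approximation factor below 2.

## AI USE STATEMENT

The proofs and the text of this paper were produced by an AI system. The proofs are given in full above and have not been checked with a proof assistant.
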